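# Alignment in 1D via Threshold Tests of the Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong et al. (2021) showed that three notions of alignment between distributions (exact, relaxed, and support alignment) can be detected in the 1D output space of the optimal log-loss discriminator. Their proof computes the ratio of the pushforward densities by a limiting argument. We give a shorter proof that uses no pushforward densities. One threshold set settles exact and relaxed alignment for arbitrary distributions, and the mass at one endpoint settles support alignment. The support statement is proved under conditions that include both the assumption of the original proof and that of the later conference version. Two examples show that some such condition is necessary.

## 1. Introduction

Adversarial alignment methods compare two distributions through a discriminator (Goodfellow et al., 2014). The goal may be to make the distributions equal, to bound their density ratio (Wu et al., 2019), or only to match their supports. Theorem 3.1 of Tong et al. (2021) states that each goal is met in the original space exactly when it is met by the 1D distributions of the optimal discriminator's output. This result is the basis of their support alignment algorithm.

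The original proof has two stages. It first assumes that the output distributions have PDFs and finds their ratio by integrating over shrinking intervals and passing to the limit (Proposition B.2 there). It then treats the three notions of alignment separately, translating between density ratios in the two spaces. The assumption is restrictive: it excludes equal distributions, whose outputs are a point mass at $1/2$.

In this paper, we remove the first stage. The set on which one density exceeds a multiple of the other is a threshold set of the discriminator, so its probabilities can be read directly from the outputs. This observation is classical in hypothesis testing (Neyman & Pearson, 1933). With it, exact and relaxed alignment follow from one identity, and support alignment follows from two short cases.

The support statement needs a qualification. Its printed form lists no hypothesis, and without one it is false in both directions. We prove it under the assumption on which the original proof rests (footnote 4 of Tong et al., 2021), and also under the bounded-density assumption of Tong et al. (2022), weakening each. Appendix A discusses earlier work, and Appendix C contains all proofs. The proof of the theorem is in Appendix C.3.

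## 2. Alignment objectives and their zeros

**Notation** Let $p,q$ be Borel probability measures on a separable metric space $(\mathcal X,d)$, such as $\mathbb R^n$ or $[0,1]$. The support $\operatorname{supp}(p)$ is the smallest closed set of full $p$-measure. We write $p(x),q(x)$ for finite densities with respect to a common $\sigma$-finite measure $\mu$. This is no restriction, since one can take $\mu=p+q$.

We write $p\le cq$ if $p(E)\le c\,q(E)$ for every Borel set $E$, and $p\ll q$ if every $q$-null set is $p$-null. Both relations pass to pushforward measures, by applying them to preimages. Also, $p\ll q$ implies $\operatorname{supp}(p)\subseteq\operatorname{supp}(q)$, because the complement of $\operatorname{supp}(q)$ is $q$-null.

The two propositions in this section only identify the zeros of the objectives. They are known and are also used by the original proof. We reprove them for completeness.

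### 2.1. SSD divergence

The symmetric support difference (SSD) divergence is

$$\mathcal D_\triangle(p,q)=\mathbb E_{p}[d(x,\operatorname{supp}(q))]+\mathbb E_{q}[d(x,\operatorname{supp}(p))].\tag{1}$$

**Proposition 2.1** (Tong et al., 2021). *$\mathcal D_\triangle(p,q)=0$ if and only if $\operatorname{supp}(p)=\operatorname{supp}(q)$.*

### 2.2. Exact and relaxed alignment

For $0\le\beta<\infty$, let $\Gamma_\beta(p,q)$ consist of the measures on $\mathcal X\times\mathcal X$ whose first marginal is $p$ and whose second marginal is at most $(1+\beta)q$. Define

$$\mathcal D_W^\beta(p,q)=\inf_{\gamma\in\Gamma_\beta(p,q)}\mathbb E_\gamma[d(x,y)],\qquad \mathcal D_W^{\beta_1,\beta_2}(p,q)=\mathcal D_W^{\beta_1}(p,q)+\mathcal D_W^{\beta_2}(q,p).\tag{2}$$

When $\beta=0$ the second marginal equals $q$, since both have mass one. Hence $\mathcal D_W^{0,0}=2\mathcal D_W$, where $\mathcal D_W$ is the Wasserstein-1 distance.

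**Proposition 2.2** (Wu et al., 2019). *$\mathcal D_W^\beta(p,q)=0$ if and only if $p\le(1+\beta)q$.*

## 3. Detecting alignment in 1D spaces

### 3.1. Alignment via threshold tests

The optimal log-loss discriminator and its output distributions on $[0,1]$ are

$$f^*(x)=\frac{p(x)}{p(x)+q(x)},\qquad P={f^*}_\sharp p,\qquad Q={f^*}_\sharp q.\tag{3}$$

Where both densities vanish we put $f^*=1/2$. This choice does not affect $P$ or $Q$.

**Theorem 3.1.** *For all $p,q$ and all finite $\beta_1,\beta_2\ge0$,*

1. $\mathcal D_W(p,q)=0\iff\mathcal D_W(P,Q)=0$,
2. $\mathcal D_W^{\beta_1,\beta_2}(p,q)=0\iff\mathcal D_W^{\beta_1,\beta_2}(P,Q)=0$.

*Suppose in addition that at least one of the following holds:*

- *(A) $P(\{1\})=Q(\{0\})=0$;*
- *(B) for some $\tau<1$, we have $f^*\le\tau$ on $\operatorname{supp}(q)$ and $1-f^*\le\tau$ on $\operatorname{supp}(p)$.*

*Then*

3. $\mathcal D_\triangle(p,q)=0\iff\mathcal D_\triangle(P,Q)=0$.

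Theorem 3.1 contains both published versions of the result.

**Outputs with PDFs** Tong et al. (2021, footnote 4) assume that $p,q,P,Q$ all have PDFs. Then $P$ and $Q$ have no atoms, so (A) holds.

**Bounded densities** Tong et al. (2022, Theorem 2.1) assume that each density lies between $1/C$ and $C$ on its support. Taking each density to be zero off its support, we get $p(x)\le C^2q(x)$ on $\operatorname{supp}(q)$, and symmetrically. So (B) holds with $\tau=C^2/(1+C^2)$.

Condition (B) also holds for any two finitely supported distributions, including empirical ones. Indeed, $f^*<1$ on the finite set $\operatorname{supp}(q)$, and $f^*>0$ on the finite set $\operatorname{supp}(p)$.

**Remark 3.1.1.** As in the original paper, the result extends to the logit $g^*=\sigma^{-1}\circ f^*$. The sigmoid $\sigma:[-\infty,\infty]\to[0,1]$ is a homeomorphism, so it preserves inequalities between measures and equality of supports. By Propositions 2.1 and 2.2, the theorem therefore holds for $g^*$ with any metric inducing the usual topology of $[-\infty,\infty]$. Under (A) the logit is almost surely finite, and the same argument applies to $\mathbb R$ with its usual distance.

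### 3.2. Limits of the support statement

The hypothesis of statement 3 cannot simply be deleted.

**Proposition 3.2.** *Without an additional hypothesis, each implication in statement 3 can fail, even for bounded, compactly supported PDFs on $\mathbb R$.*

Appendix B describes what remains true about supports for arbitrary $p$ and $q$.

## References

Billingsley, P. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

Dhouib, S. and Maghsudi, S. Connecting sufficient conditions for domain adaptation: source-guided uncertainty, relaxed divergences and discrepancy localization. *arXiv:2203.05076*, 2022.

Gibbs, A. L. and Su, F. E. On choosing and bounding probability metrics. *International Statistical Review*, 70(3):419–435, 2002.

Goodfellow, I. J., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y. Generative adversarial networks. *arXiv:1406.2661*, 2014.

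Halmos, P. R. and Savage, L. J. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20(2):225–241, 1949.

Neyman, J. and Pearson, E. S. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

Nguyen, A. T., Tran, L., Tong, A., Nguyen, T.-D. H., and Tran, T. CASUAL: Conditional support alignment for domain adaptation with label shift. *arXiv:2305.18458*, 2023.

Sason, I. and Verdú, S. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11):5973–6006, 2016.

Scheffé, H. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18(3):434–438, 1947.

Tong, S., Garipov, T., Zhang, Y., Chang, S., and Jaakkola, T. Adversarial support alignment via relaxed 1D optimal transport. In *ICML Workshop on Uncertainty and Robustness in Deep Learning*, 2021.

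Tong, S., Garipov, T., Zhang, Y., Chang, S., and Jaakkola, T. Adversarial support alignment. In *International Conference on Learning Representations*, 2022. arXiv:2203.08908.

Wu, Y., Winston, E., Kaushik, D., and Lipton, Z. Domain adaptation with asymmetrically-relaxed distribution alignment. In *International Conference on Machine Learning*, pp. 6872–6881, 2019.

## A. Related work

Our argument draws on work in support alignment, relaxed distribution alignment, and hypothesis testing.

**Support alignment.** The theorem is due to Tong et al. (2021), as is the idea of looking for support differences at the output values $0$ and $1$. The closest later work is their conference version (Tong et al., 2022). It adds density bounds in order to keep $f^*$ away from these two values on the common support. Condition (B) isolates that idea, and the second case in our proof of statement 3 uses it. Nguyen et al. (2023) apply the 1D reduction to conditional support alignment.

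**Relaxed distribution alignment.** Wu et al. (2019) introduced $\mathcal D_W^\beta$ and described its zeros through density ratios. Dhouib & Maghsudi (2022) express relaxed alignment as an inequality between measures, which is the form we use. Our proof of Proposition 2.2 adapts the standard comparison of the Prokhorov and Wasserstein distances (see Gibbs & Su, 2002).

**Hypothesis testing.** Threshold sets of the likelihood ratio go back to Neyman & Pearson (1933). Identity (4) below is the usual formula for the $E_\gamma$, or hockey-stick, divergence (see Sason & Verdú, 2016), and its case $c=1$ is the total variation identity of Scheffé (1947). The density-ratio lemma of the original proof is a form of the sufficiency of the likelihood ratio (Halmos & Savage, 1949). We need neither that lemma nor any theorem on sufficiency, because each inequality is tested on only one set. Our contribution is this shortened proof, together with the examples that delimit statement 3.

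## B. Complementary theoretical results

Neither result in this appendix is needed for Theorem 3.1.

### B.1. Supports as positivity sets

Wu et al. (2019) call the set where a density is positive its support, and the original proof of statement 3 treats supports in the same way. Two positivity sets agree up to a $\mu$-null set exactly when the measures are mutually absolutely continuous. With this meaning, support alignment is preserved without any hypothesis.

**Proposition B.1.** *For all $p,q$, we have $p\ll q\iff P\ll Q$ and $q\ll p\iff Q\ll P$.*

### B.2. Closed supports of the outputs

For closed supports, the output distributions can differ in only one way.

**Proposition B.2.** *For all $p,q$, we have $\mathcal D_\triangle(P,Q)=0$ if and only if neither $0$ nor $1$ is an isolated point of $S=\operatorname{supp}(P)\cup\operatorname{supp}(Q)$.*

## C. Proofs of the theoretical results

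Exchanging $p$ and $q$ replaces $f^*$ by $1-f^*$, which exchanges $P$ and $Q$ up to a reflection of $[0,1]$. This is the symmetry used below. It preserves (A) and (B).

### C.1. Proof of Proposition 2.1

Since $\operatorname{supp}(q)$ is closed, $d(x,\operatorname{supp}(q))$ vanishes exactly on that set. The first term of (1) is therefore zero if and only if $p(\operatorname{supp}(q))=1$, that is, $\operatorname{supp}(p)\subseteq\operatorname{supp}(q)$. The second term gives the reverse inclusion. ∎

### C.2. Proof of Proposition 2.2

If $p\le(1+\beta)q$, the law of $(x,x)$ with $x\sim p$ is admissible and has zero cost.

Conversely, suppose $\mathcal D_W^\beta(p,q)=0$. For a nonempty closed set $F$, let $F^\varepsilon=\{y: d(y,F)<\varepsilon\}$. If $x\in F$, then $y\in F^\varepsilon$ or $d(x,y)\ge\varepsilon$. By Markov's inequality, every $\gamma\in\Gamma_\beta(p,q)$ satisfies

$$p(F)\le(1+\beta)\,q(F^\varepsilon)+\varepsilon^{-1}\,\mathbb E_\gamma[d(x,y)].$$

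Taking the infimum over $\gamma$ and then letting $\varepsilon\downarrow0$ gives $p(F)\le(1+\beta)q(F)$. This extends to all Borel sets, because in a metric space the probability of a Borel set is the supremum of the probabilities of its closed subsets (Billingsley, 1999, Theorem 1.1). ∎

### C.3. Proof of Theorem 3.1

**Statements 1 and 2.** Fix $c\ge1$ and let $T=\big(\tfrac{c}{1+c},1\big]$. By (3), $f^*(x)\in T$ exactly when $p(x)>c\,q(x)$. Hence

$$P(T)-c\,Q(T)=\int\max\{p(x)-c\,q(x),\,0\}\,d\mu(x).\tag{4}$$

If $P\le cQ$, the left side is at most zero, so the integrand vanishes almost everywhere and $p\le cq$. Conversely, $p\le cq$ pushes forward to $P\le cQ$. By symmetry, $q\le cp\iff Q\le cP$ as well. Taking $c=1+\beta_1$ and $c=1+\beta_2$ respectively, Proposition 2.2 gives statement 2. Statement 1 is the case $\beta_1=\beta_2=0$.

**Statement 3.** By Proposition 2.1 and symmetry, it suffices to show that the inclusions

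$$\operatorname{supp}(p)\subseteq\operatorname{supp}(q)\qquad\text{and}\qquad\operatorname{supp}(P)\subseteq\operatorname{supp}(Q)$$

hold or fail together. Let $Z=\{f^*=1\}=\{x: q(x)=0<p(x)\}$, so that $p(Z)=P(\{1\})$.

- If $p(Z)=0$, then $q(x)>0$ for $p$-almost every $x$. So $p\ll q$, hence $P\ll Q$, and both inclusions hold.
- If $p(Z)>0$, then (A) fails, so (B) holds. Thus $Z$ is disjoint from $\operatorname{supp}(q)$, and $\operatorname{supp}(Q)\subseteq[0,\tau]$ does not contain $1$. Since $p(Z)=P(\{1\})>0$, both inclusions fail. ∎

### C.4. Proof of Proposition 3.2

By Proposition 2.1, it suffices to compare supports.

1. *Different supports, equal output supports.* Let $p$ be uniform on $[-1,1]$, and let $q$ have density $2x$ on $[0,1]$. Their supports differ. We have $f^*=1$ on $[-1,0]$ and $f^*(x)=1/(1+4x)$ on $[0,1]$. The latter map is a homeomorphism onto $[1/5,1]$, and both densities are positive on $(0,1]$. Hence $\operatorname{supp}(P)=\operatorname{supp}(Q)=[1/5,1]$.

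2. *Equal supports, different output supports.* Cover the rationals in $(0,1)$ by open subintervals of total length at most $1/2$. Their union $U$ is dense in $[0,1]$ and has Lebesgue measure $u\in(0,1/2]$. Let $p$ be uniform on $[0,1]$ and $q$ uniform on $U$. Both have support $[0,1]$. We have $f^*=u/(1+u)$ on $U$ and $f^*=1$ on $[0,1]\setminus U$. Hence $\operatorname{supp}(Q)=\{u/(1+u)\}$, while $P(\{1\})=1-u>0$. ∎

### C.5. Proof of Proposition B.1

The relation $p\ll q$ pushes forward to $P\ll Q$. Conversely, with $Z$ as in Appendix C.3, we always have $Q(\{1\})=q(Z)=0$. So $P\ll Q$ gives $p(Z)=P(\{1\})=0$, and hence $p\ll q$. The second equivalence follows by symmetry. ∎

### C.6. Proof of Proposition B.2

Let $0<b<1$. Wherever $f^*(x)\le b$, we have $(1-b)\,p(x)\le b\,q(x)$. Integrating over preimages gives $(1-b)P(E)\le b\,Q(E)$ for every Borel set $E\subseteq[0,b]$. Thus a point $t<1$ with a $Q$-null neighborhood also has a $P$-null neighborhood, and so $S\setminus\{1\}\subseteq\operatorname{supp}(Q)$.

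Since $Q(\{1\})=0$, the set $S\setminus\{1\}$ has full $Q$-measure. Its closure is therefore $\operatorname{supp}(Q)$. It follows that $\operatorname{supp}(Q)=S$ if and only if $1$ is not an isolated point of $S$. By symmetry, $\operatorname{supp}(P)=S$ if and only if $0$ is not an isolated point of $S$. The two supports agree exactly when both equal $S$, and Proposition 2.1 completes the proof. ∎
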